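# Sharp Pointwise Recovery Rates for State-Dependent Terms in Mechanism–AI Coupled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism–AI coupled model is often fitted in order to discover the term that the mechanism leaves open. We study how accurately this can be done when the term is a scalar $C^s$ function of $d$ state variables and only a noisy output is observed. We assume a known smooth mechanism of uniform relative degree $r$, a smooth family of known initial states, and an explicit lower bound on $s$. For $M$ independent observations with Gaussian noise, the local minimax error at a point has exact order $M^{-s/(2s+2\kappa+d)}$ in each of three nondegenerate configurations. Where the trajectories turn, in a sense made precise below, $\kappa=1/2$ for every $r$. Where they cross transversally, $\kappa=1$ inside the range of initial values and $\kappa=r$ outside it. For $d=1$, these cases cover almost every visited point under a transversality condition. One estimator attains all three rates, and we prove the corresponding sharp inverse stability estimates. In a susceptible–infected–recovered (SIR) model, a prevalence-dependent transmission rate is recovered at the heights of the epidemic peaks with an exponent that reporting delays do not change.

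**Keywords:** Universal differential equations; Inverse stability; Minimax rates; Relative degree; Integral geometry.

**Mathematics Subject Classification:** 34A55; 62G05; 62G20; 44A12; 92D30.

## 1. Introduction

Many biological models are well established except for one response function, such as an incidence law or a feeding rate. Universal differential equations [1] keep the established part and learn that function from data. We consider

$$
\frac{\mathrm dx}{\mathrm dt}=f\big(x,\nu(\pi(x))\big),\qquad x(0)=x^0(a),\qquad y=\mathcal O(x). \tag{1}
$$

Here $f$ is the mechanism, $\nu$ is the unknown term, and $z=\pi(x)$ collects the variables on which it depends. The parameter $a$ labels the experiment, and $y$ is the measured output.

Song, Xiao, Lou and Yin [2] bound the objective error for time-dependent terms by approximation, numerical, generalization and optimization errors. They leave open the inverse stability estimate needed to pass from the objective to the unknown term. For state-dependent terms they prove a forward stability estimate. This paper addresses the recovery of $\nu$ itself.

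Loman, Browning and Baker [3] study when unknown functions in partially observed models are identifiable from perfect data. Quantitative results are available for an entirely unknown vector field with a fully observed state. Pan and Bölcskei [4] give stability and sample complexity bounds. Schötz [5] and Schötz and Siebel [6] obtain the minimax rate $M^{-s/(2s+2+d)}$ under suitable designs, and Henneuse [7] treats Lipschitz fields with random initial states. The rate in [5, 6] is that of estimating a first derivative. If $\nu$ first appears in the $r$th derivative of $y$, the same reasoning suggests $M^{-s/(2s+2r+d)}$.

We show that this prediction is correct on one part of the visited region and fails on others. When $\nu$ depends on fewer variables than the state has, trajectories can pass through the same value of $z$ with different velocities. Where these velocities surround the origin, recovery costs only half a derivative, whatever the value of $r$. The resulting exponent is better than that of [5, 6] for the same $s$ and $d$, even when the arguments of $\nu$ are not observed.

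Several ingredients have classical precedents. Half a derivative is lost in Abel's problem and in recovering a potential from periods of oscillation [8, §12]. The same loss occurs for X-ray transforms over general families of curves [9]. Our turning condition is an analogue of the completeness conditions of Orlov [10] and Tuy [11], and signed weights like those in Section 3.3 occur in cone-beam inversion [12]. Lemma 2 is a pseudo-linearization in the spirit of [13], and Lemma 4 is a form of velocity averaging [14]. The statistical argument uses the modulus of continuity and the affine estimators of Donoho and Liu [15, 16]. The contribution here is the three-case rate theorem for the nonlinear problem (1), with matching lower bounds, and the exact local recovery formulas behind it.

We now fix the setting. The maps

$$
f:\mathbb R^n\times\mathbb R\to\mathbb R^n,\qquad \pi:\mathbb R^n\to\mathbb R^d,\qquad \mathcal O:\mathbb R^n\to\mathbb R^m,\qquad x^0:\mathbb R^q\to\mathbb R^n
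$$

are known and $C^\infty$. After rescaling, $t\in[0,1]$ and $a\in A=[0,1]^q$, and we put $Q=[0,1]\times A$. The case $q=0$ is a single trajectory. Time and known covariates may be included in the state. For an integer $s$, the admissible class is

$$
\mathcal U=\{\nu\in C^s(\mathbb R^d):\ \|\nu\|_s\le L,\ u_-\le\nu\le u_+\},
$$

where $\|\nu\|_s$ is the largest supremum norm of a derivative of order at most $s$. We call $\nu$ *strictly admissible* if $\|\nu\|_s<L$ and $u_-<\inf\nu\le\sup\nu<u_+$. The solution of (1) defines functions $x_\nu$, $z_\nu=\pi(x_\nu)$ and $y_\nu=\mathcal O(x_\nu)$ of $(t,a)$. A dot denotes $\partial_t$.

**Assumption 1.1 (Bounded trajectories).** For every $\nu\in\mathcal U$, the solution $x_\nu$ exists on $Q$ and takes values in a fixed compact set $K$.

**Assumption 1.2 (Uniform relative degree, cf. [17]).** There is an integer $r\ge1$ with the following property. Set $\mathcal O_0=\mathcal O$ and $\mathcal O_j(x,u)=D\mathcal O_{j-1}(x)f(x,u)$. Then $\mathcal O_j$ is independent of $u$ for $j<r$, and the first component of $\partial_u\mathcal O_r$ has no zero on $K\times[u_-,u_+]$.

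Both assumptions are in force throughout. The data are

$$
(P_i,Y_i),\qquad Y_i=y_\nu(P_i)+\xi_i,\qquad 1\le i\le M. \tag{2}
$$

The points $P_i=(t_i,a_i)$ are uniform on $Q$, the errors $\xi_i$ are $N(0,\sigma^2I_m)$ with $\sigma>0$, and all are independent. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(Q)$.

## 2. Main Theoretical Results

The rate at a point depends on the trajectories through it. Fix $\nu_0\in\mathcal U$ and $z_0\in\mathbb R^d$, write $z=z_{\nu_0}$, and let

$$
\mathcal F=\{P\in Q:z(P)=z_0\},\qquad \mathcal F^\circ=\mathcal F\cap\operatorname{int}Q .
$$

Recall that a value of a map is regular if the differential is onto at every preimage. A value that is not attained is regular.

**Definition 1.** The point $z_0$ is *regular* if $\mathcal F^\circ\neq\emptyset$, $z_0$ is a regular value of $z$, and $(z_0,0)$ is a regular value of $(z,\dot z)$. The last two conditions are required both for the maps on $Q$ and for their restrictions to $\{0\}\times A$. A regular point is *transversal* if, for some unit vector $\omega\in\mathbb R^d$, the function $\omega\cdot\dot z$ has no zero on $\mathcal F$.

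**Definition 2.** A regular point $z_0$ is

- a *turning point*, with $\kappa=1/2$, if for every unit vector $\omega$ the function $\omega\cdot\dot z$ takes both signs on some connected component of $\mathcal F^\circ$;
- a *launch point*, with $\kappa=1$, if it is transversal and $z_0\in z(\{0\}\times\operatorname{int}A)$;
- a *transit point*, with $\kappa=r$, if it is transversal and $z_0\notin z(\{0\}\times A)$.

In each case we put

$$
\alpha=\frac{2s}{2s+2\kappa+d}.
$$

The results are uniform on the neighborhoods $\mathcal U_\delta=\{\nu\in\mathcal U:\|y_\nu-y_{\nu_0}\|\le\delta\}$. These contain all admissible terms that are uniformly close enough to $\nu_0$.

**Theorem 1 (Sharp Inverse Stability).** *Let $s\ge r+3$, and let $z_0$ be a turning, launch or transit point for $\nu_0\in\mathcal U$. There are $\delta,C>0$ such that*

$$
|\mu(z_0)-\nu(z_0)|\le C\,\|y_\mu-y_\nu\|^{\alpha}\qquad\text{for all }\nu\in\mathcal U_\delta,\ \mu\in\mathcal U .
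$$

*If $\nu_0$ is strictly admissible, the inequality fails for every larger exponent, even with $\nu=\nu_0$.*

The excess population squared loss of $\mu$ equals $\|y_\mu-y_\nu\|^2$. Hence any bound $\mathcal E$ on the objective error of a trained term in $\mathcal U$ gives the bound $C\mathcal E^{\alpha/2}$ on its error at $z_0$. The next theorem gives the best possible statistical accuracy.

**Theorem 2 (Minimax Recovery Rates).** *Let $s\ge r+d+q+2$ and $z_0\in\mathbb R^d$. There is an estimator $\hat\nu_M(z_0)$, constructed from the data (2), the known maps and the class $\mathcal U$ alone, with the following property. Suppose that $\nu_0$ is strictly admissible and that $z_0$ is a turning, launch or transit point for $\nu_0$. Then, for every sufficiently small $\delta>0$, there are $c,C>0$ such that for all large $M$*

$$
cM^{-\alpha}\le\inf_{\tilde\nu}\sup_{\nu\in\mathcal U_\delta}\mathbb E_\nu|\tilde\nu-\nu(z_0)|^2\le\sup_{\nu\in\mathcal U_\delta}\mathbb E_\nu|\hat\nu_M(z_0)-\nu(z_0)|^2\le CM^{-\alpha}.
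$$

*The infimum is over all estimators.*

The three root mean squared errors can be understood by adding to $\nu$ a localized oscillation with wave direction $\omega$.

- **Transit points, $M^{-s/(2s+2r+d)}$.** For a suitable $\omega$, every trajectory crosses the oscillation. Each of the $r$ integrations between $\nu$ and $y$ damps it.
- **Launch points, $M^{-s/(2s+2+d)}$.** Some trajectories start inside the oscillation. The first integration leaves a lasting offset, which later integrations do not damp.
- **Turning points, $M^{-s/(2s+1+d)}$.** For every $\omega$, some trajectories are tangent to the wave fronts. They stay in one phase for longer and acquire a larger lasting offset.

The following criteria help to recognize the cases.

**Proposition 1.** *Let $s\ge r+3$.*

1. *Suppose that $z_0$ is regular and that $\mathcal F^\circ$ is connected and dense in $\mathcal F$. Let $\mathcal V$ be the convex hull of the velocities $\dot z(\mathcal F)$. Then $z_0$ is a turning point if and only if $0\in\operatorname{int}\mathcal V$, and it is transversal if and only if $0\notin\mathcal V$.*
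2. *If $z_0$ is regular and $\dot z$ vanishes somewhere on $\mathcal F^\circ$, then $z_0$ is a turning point.*
3. *Let $d=1$ and $s\ge q+1$. Suppose that $0$ is a regular value of the restriction of $\dot z$ to each open face of $Q$, of every dimension, including the interior. Then almost every $z_0\in z(Q)$ is a turning, launch or transit point.*

**Remark 1 (The role of the mechanism).** If $\pi$ is the identity, only one velocity passes through each point, so there are no turning points. If time is an argument of $\nu$, every regular point is a transit point. The exponent $\kappa=1/2$ is therefore absent from the settings of [5, 6, 7] and from the time-dependent problem of [2].

**Remark 2 (Scope).** The initial states and mechanistic parameters are known, and the constants may depend on $r$. The smoothness assumptions exclude the Lipschitz class of [2]. Theorem 2 makes no claim about running time. Borderline configurations, such as $0\in\partial\mathcal V$, are not assigned an exponent. Proposition 2 in Section 4 bounds their risk in terms of a linear extremal problem.

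## 3. Proof of Inverse Stability Estimate

In this section $s\ge r+3$. Constants are independent of $\nu$, $\mu$ and the frequency parameters, and $\asymp$ denotes two-sided bounds with such constants. The vector fields in (1) are bounded in $C^s$ on bounded sets. Hence there is a fixed neighborhood $Q'$ of $Q$ on which $x_\nu$, $z_\nu$ and $\dot z_\nu$ are defined and bounded in $C^s$, uniformly in $\nu\in\mathcal U$.

### 3.1 Reduction to a Linear Problem

Let $Ve(t,a)=\int_0^te(t',a)\,dt'$. For $w\in C^s(\mathbb R^d)$ and $0<\varepsilon\le1$, define

$$
N_\nu(w)=\|V^r(w\circ z_\nu)\|,\qquad 
\Omega_\nu(\varepsilon)=\sup\{w(z_0):\|w\|_s\le1,\ N_\nu(w)\le\varepsilon\}. \tag{3}
$$

Let $\mathcal G$ consist of the functions $g$ with $\partial_t^jg\in L^2(Q)$ for $j\le r$ and $\partial_t^jg(1,\cdot)=0$ for $j<r$. The norm $\|g\|_{\mathcal G}=\|\partial_t^rg\|$ dominates the norms of the lower time derivatives and $\|g(0,\cdot)\|_{L^2(A)}$. Integration by parts gives $\langle g,e\rangle=(-1)^r\langle\partial_t^rg,V^re\rangle$, and therefore

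$$
\|V^re\|=\sup_{\|g\|_{\mathcal G}\le1}|\langle g,e\rangle|. \tag{4}
$$

We use the same notation for vector-valued functions.

**Lemma 1.** *For scalar $e\in L^2(Q)$, define $\mathcal Te$ by*

$$
\dot X=\mathsf AX+\mathsf Be,\qquad X(0,a)=0,\qquad \mathcal Te=\mathsf CX+\mathsf De. \tag{5}
$$

*Suppose that the coefficients and their time derivatives up to order $r$ are bounded on $Q$, and that the first component $\mathsf D_1$ is bounded away from zero. Then $\|V^r\mathcal Te\|\asymp\|V^re\|$.*

*Proof.* Given $g\in\mathcal G$, solve $-\dot p=\mathsf A^\top p+\mathsf C^\top g$ with $p(1,a)=0$. Then

$$
\langle g,\mathcal Te\rangle=\langle\mathsf B^\top p+\mathsf D^\top g,e\rangle .
$$

Gronwall's inequality and repeated differentiation of the equation give $p\in\mathcal G$ and $\|p\|_{\mathcal G}\le C\|g\|_{\mathcal G}$. The upper bound follows from (4).

Let $o$ be the first component of $\mathcal Te$. Then $e=\mathsf D_1^{-1}(o-\mathsf C_1X)$. Substituting this into the equation for $X$ shows that $o\mapsto e$ is again a system of the form (5). The upper bound for that system gives $\|V^re\|\le C\|V^ro\|$. ∎

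**Lemma 2.** *For all $\mu,\nu\in\mathcal U$, we have $\|y_\mu-y_\nu\|\asymp N_\nu(\mu-\nu)$.*

*Proof.* Put $X=x_\mu-x_\nu$ and $e=(\mu-\nu)\circ z_\nu$. For a smooth map $h(x,u)$, write $h^\mu(x)=h(x,\mu(\pi(x)))$. Then

$$
h^\mu(x_\mu)-h^\nu(x_\nu)=\Big[\int_0^1Dh^\mu(x_\nu+lX)\,dl\Big]X+\Big[\int_0^1\partial_uh(x_\nu,\nu(z_\nu)+le)\,dl\Big]e. \tag{6}
$$

Both brackets are bounded in $C^{s-1}(Q)$. The choice $h=f$ defines $\mathsf A,\mathsf B$, and the choice $h=\mathcal O_r$ defines $\mathsf C,\mathsf D$. Assumption 1.2 bounds $\mathsf D_1$ away from zero. It also shows that the time derivatives of $y_\mu-y_\nu$ of order less than $r$ vanish at $t=0$. Thus $y_\mu-y_\nu=V^r\mathcal Te$, and Lemma 1 applies. ∎

**Lemma 3.** *Let $r_1=r+(q+1)/2$ and $\rho=\|y_\mu-y_\nu\|$, where $\mu,\nu\in\mathcal U$. For $j=0,1$,*

$$
\|(\mu-\nu)\circ z_\nu\|_{C^j(Q)}\le C\rho^{(s-j)/(s+r_1)},\qquad \|x_\mu-x_\nu\|_{C^0(Q)}\le C\rho^{s/(s+r_1)} .
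$$

*Proof.* Choose $k\in C_c^\infty((0,1)^{q+1})$ with $\int kp=p(0)$ for all polynomials $p$ of degree less than $s$. For $h\le1/2$, each $P\in Q$ is a vertex of a cube of side $h$ contained in $Q$. Let $k_h$ be the normalized copy of $k$ on this cube, with $P$ as origin.

The function $e=(\mu-\nu)\circ z_\nu$ is bounded in $C^s$. For a derivative $\partial$ of order $j$, Taylor's theorem, (4) and Lemma 2 give

$$
|\partial e(P)|\le Ch^{s-j}+|\langle\partial k_h,e\rangle|\le Ch^{s-j}+Ch^{-j-r_1}\rho .
$$

Since $\rho$ is bounded, we may take $h=c\rho^{1/(s+r_1)}$, or let $h\to0$ if $\rho=0$. The state estimate follows from (6) and Gronwall's inequality. ∎

By interpolation, $z_\nu\to z_{\nu_0}$ in $C^2(Q)$ uniformly over $\nu\in\mathcal U_\delta$ as $\delta\to0$. The constructions below use finitely many charts and strict inequalities on compact sets. These involve only $z$, $\dot z$ and their first derivatives. After slightly shrinking the charts, they persist with common constants for all $\nu\in\mathcal U_\delta$ when $\delta$ is small. For small boxes that extend beyond $Q$, this follows from the condition at the center and the $C^s$ bound on $Q'$.

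In Sections 3.2–3.4 we therefore choose the charts for $\nu_0$ and write $z=z_\nu$ for any $\nu\in\mathcal U_\delta$. We also translate so that $z_0=0$.

### 3.2 An Averaging Estimate

An *amplitude* is a function $\Gamma(t,a,\eta)$ on $Q'\times\mathbb R^d$ supported in $1/2\le|\eta|\le2$. Let $|\Gamma|_*$ be the largest supremum norm of its mixed derivatives of order at most $2$ in $(t,a)$ and at most $d+1$ in $\eta$. For $\lambda\ge1$, put

$$
H_\lambda[\Gamma](t,a)=\int\Gamma(t,a,\eta)\,e^{i\lambda\eta\cdot z(t,a)}\,d\eta .
$$

Integration by parts in $\eta$ gives

$$
|H_\lambda[\Gamma]|\le C(1+\lambda|z|)^{-d-1}, \tag{7}
$$

where $C$ involves only the bounds on $\Gamma$ and its $\eta$-derivatives. If $0$ is regular, then $z$ is part of a coordinate system near each of its zeros, both on $Q$ and on $\{0\}\times A$. Hence

$$
\int_Q(1+\lambda|z|)^{-d-1}\,dt\,da+\int_A(1+\lambda|z(0,a)|)^{-d-1}\,da\le C\lambda^{-d}. \tag{8}
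$$

We also use the mean velocity

$$
v_\tau(t,a)=\int_0^1\dot z(t+l\tau,a)\,dl,\qquad z(t+\tau,a)=z(t,a)+\tau v_\tau(t,a). \tag{9}
$$

It is bounded in $C^s$ as a function of $(\tau,t,a)$ for small $\tau$.

**Lemma 4.** *If $0$ is a regular point, then $\|VH_\lambda[\Gamma]\|\le C|\Gamma|_*\lambda^{-(d+1)/2}$.*

*Proof.* Assume $|\Gamma|_*\le1$ and write $H=H_\lambda[\Gamma]$. By a finite partition of unity, we may suppose that $\Gamma$ has compact support in a small open box centered at a point $P\in Q$. There are three cases.

*Case 1: $z(P)\ne0$.* Then $|H|\le C\lambda^{-d-1}$ by (7).

*Case 2: $z(P)=0$ and $\dot z(P)\neq0$.* One component of $\dot z$ is bounded away from zero on the box. Thus (7) gives $\sup_a\int|H|\,dt\le C/\lambda$. Together with (8), this yields

$$
\|VH\|^2\le\int_A\Big(\int_0^1|H|\,dt\Big)^2da\le C\lambda^{-d-1}.
$$

*Case 3: $z(P)=\dot z(P)=0$.* By regularity, we can choose a subset $b$ of the coordinates $(t,a)$ so that $(z,\dot z,b)$ has invertible differential at $P$. If $P$ lies on $t=0$, regularity on that face allows us to include $t$ in $b$. Otherwise we take the box inside $t>0$.

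If the box is small, then $(z,v_\tau,b)$ is a chart on it for every $\tau$ between $0$ and its diameter. The inverses of these charts are uniformly bounded in $C^3$. Enlarging the domain of $VH$ to $[0,2]\times\mathbb R^q$ and expanding the square gives

$$
\|VH\|^2\le2\operatorname{Re}\int_{\tau>0}\int_{t>0}\int(2-t-\tau)\,H(t+\tau,a)\overline{H(t,a)}\,da\,dt\,d\tau .
$$

Insert the definition of $H(t+\tau,a)$ and use (9). For fixed $\tau$ and $\eta$, the integral over $(t,a)$ becomes

$$
\int_{t>0}e^{i\lambda\tau\eta\cdot v}\,e^{i\lambda\eta\cdot z}\,\Phi\,dv\,dz\,db,\qquad 
\Phi=\frac{(2-t-\tau)\,\Gamma(t+\tau,a,\eta)\,\overline{H(t,a)}}{|\det D(z,v_\tau,b)|}.
$$

The function $\Phi$ has compact support, and the restriction $t>0$ is either void or involves only $b$. A derivative in $v$ at fixed $z$ does not act on the exponential in $H(t,a)$. Hence $\Phi$ and its first two $v$-derivatives are bounded by $C(1+\lambda|z|)^{-d-1}$.

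Two integrations by parts in $v$ bound the integral by $C(1+\lambda\tau)^{-2}\lambda^{-d}$. Integrating over $\eta$ and $\tau$ gives $C\lambda^{-d-1}$. ∎

### 3.3 Local Recovery Formulas

**Lemma 5.** *At a turning, launch or transit point, for all $\lambda\ge1$ and all $w$ with $\|w\|_s<\infty$,*

$$
|w(0)|\le C\lambda^{\kappa+d/2}N_\nu(w)+C\lambda^{-s}\|w\|_s .
$$

*Proof.* We may assume that $\lambda$ is a power of two. Let $\varphi_0$ be a smooth radial function equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Put

$$
k_\lambda(z)=(2\pi)^{-d}\int\varphi_0(\zeta/\lambda)e^{i\zeta\cdot z}\,d\zeta .
$$

Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$ and sufficiently small support. The kernel has integral one, and all its higher moments vanish. Therefore $|w(0)-\int k_\lambda\chi w|\le C\lambda^{-s}\|w\|_s$. By (4), it suffices to find $g\in\mathcal G$ with

$$
\int_Qg\,(w\circ z)=\int_{\mathbb R^d}k_\lambda\chi w\quad\text{for all }w,\qquad \|g\|_{\mathcal G}\le C\lambda^{\kappa+d/2}. \tag{10}
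$$

Below, $b$ denotes the remaining coordinates of a chart, and $\chi_1(b)$ is a smooth bump of integral one supported in their range. If there are no remaining coordinates, $\chi_1=1$.

*Step 1: Transit points.* Take a chart $(z,b)$ near a point of $\mathcal F^\circ$ and set

$$
g=(k_\lambda\chi)(z)\,\chi_1(b)\,|\det D(z,b)| .
$$

A change of variables gives the identity in (10), and differentiation gives $\|g\|_{\mathcal G}\le C\lambda^{r+d/2}$. This construction is valid at every regular point.

*Step 2: Launch points.* Choose $a_0\in\operatorname{int}A$ with $z(0,a_0)=0$. The construction of Step 1, applied to $z(0,\cdot)$, gives a function $G(a)$ supported near $a_0$ such that

$$
\int_AG(a)\,w(z(0,a))\,da=\int k_\lambda\chi w,\qquad\|G\|_{H^1(A)}\le C\lambda^{1+d/2}.
$$

Near $(0,a_0)$, the matrix $J=D_az$ has rank $d$. The field $E=J^\top(JJ^\top)^{-1}\dot z$ is bounded there in $C^{s-1}$, and $e=w\circ z$ satisfies $\partial_te=E\cdot\nabla_ae$. Take a smooth function $\theta_0(t)$ supported near $0$ with $\theta_0(0)=1$. Then

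$$
\int_AG\,e(0,\cdot)=-\int_QG\,\partial_t(\theta_0e)=\int_Qg\,e,\qquad g=-\theta_0'G+\theta_0\operatorname{div}_a(GE).
$$

Time derivatives of $g$ do not act on $G$. Hence $\|g\|_{\mathcal G}\le C\|G\|_{H^1(A)}$, which proves (10).

*Step 3: An exact identity at turning points.* Fix a unit vector $\omega_0$. Some component of the manifold $\mathcal F^\circ$ contains points where $\omega_0\cdot\dot z$ has opposite signs. Join them by an embedded arc. A thin neighborhood of the arc in $\mathcal F^\circ$ has product coordinates $(p,b)$, with $p$ running along the arc.

Extend these coordinates off $\mathcal F^\circ$ and adjoin $z$. After reparametrizing $p$ and shrinking, we obtain a $C^s$ chart

$$
(z,p,b):W\to\{|z|<\delta_1\}\times(-1,1)\times(-1,1)^{q-d},\qquad\overline W\subset\operatorname{int}Q,
$$

and a spherical cap $\mathcal S$ around $\omega_0$ with the following properties. We have $2\delta_1<t<1-2\delta_1$ on $W$. Moreover, the function $U=\omega\cdot v_\tau(t,a)$ satisfies

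$$
\pm U>\delta_1\quad\text{whenever }\pm p\ge\tfrac12,\ |\tau|\le\delta_1,\ \omega\in\mathcal S. \tag{11}
$$

Choose an even $\theta\in C_c^\infty(-\delta_1,\delta_1)$ with $\theta\ge0$, $\theta(0)>0$ and Fourier transform $\hat\theta\ge0$. The convolution square of a narrow, even, nonnegative bump has these properties. Define

$$
B(t,\tau,a,\omega)=\chi(z)\,\chi_1(b)\,\theta(\tau)\,\theta(U)\,\partial_pU\,|\det D(z,p,b)| ,
$$

where $\partial_p$ is taken at fixed $z,b,\tau$. By (11), $B$ has compact support in $W$ as a function of $(t,a)$, and we extend it by zero. It is bounded in $C^{s-1}$, as are all its derivatives in $\omega$.

For $\zeta=\rho\omega$ with $\rho\ge1$ and $\omega\in\mathcal S$, set

$$
g_\zeta(t,a)=\int B(t,\tau,a,\omega)\,e^{i\zeta\cdot z(t+\tau,a)}\,d\tau .
$$

By (9), the phase equals $\zeta\cdot z(t,a)+\rho\tau U$. By (11) and the fundamental theorem of calculus,

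$$
\int_{-1}^1\theta(U)\,e^{i\rho\tau U}\,\partial_pU\,dp=\hat\theta(\rho\tau).
$$

Because the factor $\partial_pU$ keeps its sign, this does not require $U$ to be monotone in $p$. Changing variables to $(z,p,b)$ gives

$$
\int_Qg_\zeta\,(w\circ z)=\Theta(\rho)\int_{\mathbb R^d}\chi(z)w(z)e^{i\zeta\cdot z}\,dz,\qquad\Theta(\rho)=\int\theta(\tau)\hat\theta(\rho\tau)\,d\tau. \tag{12}
$$

The function $\rho\Theta(\rho)=\int\theta(\tau/\rho)\hat\theta(\tau)\,d\tau$ is smooth and strictly positive as a function of $1/\rho\in[0,1]$.

*Step 4: Summation at turning points.* Cover the unit sphere by finitely many such caps and take a subordinate smooth partition of unity $\{\vartheta\}$. For $d=1$ the sphere consists of two points. Let $\varphi(\zeta)=\varphi_0(\zeta)-\varphi_0(2\zeta)$. For each cap and each $\ell=2,4,\dots,\lambda$, put

$$
g^\ell=(2\pi)^{-d}\int\varphi(\zeta/\ell)\,\vartheta(\zeta/|\zeta|)\,\Theta(|\zeta|)^{-1}g_\zeta\,d\zeta .
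$$

Add all these functions to the function of Step 1 for $k_1$, and take the real part. By (12), the result satisfies the identity in (10).

To estimate $g^\ell$, substitute $t'=t+\tau$ and $\zeta=\ell\eta$. The oscillating factor then depends on $t'$ and not on $t$. Thus

$$
\partial_t^rg^\ell(t,a)=\ell^{d+1}\int_0^1H_\ell[\Gamma_t](t',a)\,dt',
$$

where

$$
\Gamma_t(t',a,\eta)=\frac{\varphi(\eta)\,\vartheta(\eta/|\eta|)}{(2\pi)^d\,\ell\,\Theta(\ell|\eta|)}\;\partial_t^r\big[B(t,t'-t,a,\eta/|\eta|)\big].
$$

Since $s-1\ge r+2$, we have $|\Gamma_t|_*\le C$ uniformly in $t$ and $\ell$. In particular, the $r$ time derivatives cost no power of $\ell$.

The amplitude $\Gamma_t$ vanishes for $t'\ge1-\delta_1$. The integral over $t'$ therefore equals $VH_\ell[\Gamma_t](t'',a)$ for every $t''\in[1-\delta_1,1]$. Lemma 4 gives

$$
\|\partial_t^rg^\ell(t,\cdot)\|_{L^2(A)}\le\delta_1^{-1/2}\,\ell^{d+1}\,\|VH_\ell[\Gamma_t]\|\le C\ell^{(d+1)/2}.
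$$

Summing the geometric series proves (10) with $\kappa=1/2$. ∎

### 3.4 Sharpness

**Lemma 6.** *At a turning, launch or transit point, for every $\lambda\ge1$ there is a real function $w_\lambda$ with*

$$
w_\lambda(0)=1,\qquad\|w_\lambda\|_s\le C\lambda^s,\qquad N_\nu(w_\lambda)\le C\lambda^{-\kappa-d/2}.
$$

*Proof.* Let $\psi$ be a smooth bump of integral one supported near a unit vector $\omega_0$. With $\chi$ as above, set

$$
w_\lambda(z)=\chi(z)\operatorname{Re}\int\psi(\eta)e^{i\lambda\eta\cdot z}\,d\eta .
$$

The first two properties are immediate. We have $w_\lambda\circ z=\operatorname{Re}H_\lambda[\Gamma]$ with $\Gamma=\chi(z)\psi(\eta)$. At a turning point, the third property follows from Lemma 4, because $V$ has norm at most one.

At a transversal point, choose $\omega_0$ so that $\omega_0\cdot\dot z$ has no zero on $\mathcal F$. If the supports of $\chi$ and $\psi$ are small, then $|\eta\cdot\dot z|\ge c$ on the support of $\Gamma$ over $Q$. For $g\in\mathcal G$ we integrate by parts, using

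$$
e^{i\lambda\eta\cdot z}=(i\lambda\,\eta\cdot\dot z)^{-1}\partial_te^{i\lambda\eta\cdot z}.
$$

At a transit point, $\Gamma$ vanishes near $t=0$. The first $r$ boundary terms at $t=1$ vanish because $g\in\mathcal G$. After $r$ integrations,

$$
\int_Qg\,H_\lambda[\Gamma]=\lambda^{-r}\sum_{j=0}^r\int_Q\partial_t^jg\;H_\lambda[\Gamma_j],
$$

where the $\Gamma_j$ have bounded $\eta$-derivatives over $Q$. By (7) and (8), the right side is at most $C\lambda^{-r-d/2}\|g\|_{\mathcal G}$ in absolute value.

At a launch point, integrate once. This gives two interior terms of the same kind with the factor $\lambda^{-1}$. It also gives the boundary term

$$
-\lambda^{-1}\int_Ag(0,a)\,H_\lambda\big[\Gamma/(i\eta\cdot\dot z)\big](0,a)\,da .
$$

By (7) and (8), each term is at most $C\lambda^{-1-d/2}\|g\|_{\mathcal G}$. In both cases, (4) completes the proof. ∎

*Proof of Theorem 1.* Taking $\lambda=\varepsilon^{-1/(s+\kappa+d/2)}$ in Lemmas 5 and 6 gives

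$$
\Omega_\nu(\varepsilon)\asymp\varepsilon^\alpha\qquad(0<\varepsilon\le1,\ \nu\in\mathcal U_\delta). \tag{13}
$$

The stability estimate follows from Lemma 2 by applying the upper bound to $\pm(\mu-\nu)/(2L)$.

If $\nu_0$ is strictly admissible, then $\mu_\lambda=\nu_0+c\lambda^{-s}w_\lambda$ belongs to $\mathcal U$ for a small fixed $c>0$. It satisfies

$$
\mu_\lambda(z_0)-\nu_0(z_0)=c\lambda^{-s},\qquad\|y_{\mu_\lambda}-y_{\nu_0}\|\le C\lambda^{-s/\alpha}.
$$

Letting $\lambda\to\infty$ rules out every larger exponent. ∎

### 3.5 Proof of Proposition 1

(1) The origin is interior to $\mathcal V$ exactly when every nonzero linear form takes both signs on $\dot z(\mathcal F)$. By density we may replace $\mathcal F$ by $\mathcal F^\circ$, which has only one component. The origin lies outside the compact convex set $\mathcal V$ exactly when some linear form is positive on $\dot z(\mathcal F)$. Since $\mathcal F$ is connected, this is equivalent to transversality.

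(2) By regularity, the restriction of $\dot z$ to $\mathcal F^\circ$ is a submersion at the given zero. It maps a connected neighborhood of that zero onto a neighborhood of the origin.

(3) For each open face $F$, the set $\Sigma_F=F\cap\{\dot z=0\}$ is a $C^s$ manifold. Since $s\ge q+1$, Sard's theorem shows that almost every $z_0$ is a regular value of all the maps $z|_F$ and $z|_{\Sigma_F}$. Fix such a $z_0\in z(Q)$. The rank conditions of Definition 1 then hold already within each face.

By the implicit function theorem, a solution of $z=z_0$ in a face can be moved into any open face whose closure contains it. The same holds for solutions of $(z,\dot z)=(z_0,0)$. In particular $\mathcal F^\circ\neq\emptyset$, so $z_0$ is regular. If $\dot z$ vanishes on $\mathcal F$, it vanishes on $\mathcal F^\circ$, and (2) applies. Otherwise $z_0$ is transversal. If it is attained on $\{0\}\times A$, it is then attained on $\{0\}\times\operatorname{int}A$. ∎

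## 4. Proof of Minimax Results

Substituting a nonparametric prediction rate into Theorem 1 does not give Theorem 2, because such a rate is slower than $M^{-1/2}$. We instead use a preliminary fit to localize the problem and then estimate $\nu(z_0)$ by an affine statistic. Theorem 2 follows from (13) and the next result.

**Proposition 2.** *Let $s\ge r+d+q+2$, and let $\hat\nu_M(z_0)$ be the estimator of Section 4.3. Suppose that $Dz_{\nu_0}$ has rank $d$ at some point of $\mathcal F^\circ$. For sufficiently small $\delta>0$ and all large $M$,*

$$
\mathbb E_\nu|\hat\nu_M(z_0)-\nu(z_0)|^2\le C\,\Omega_\nu(M^{-1/2})^2\qquad\text{for all }\nu\in\mathcal U_\delta .
$$

*If $\nu_0$ is strictly admissible, then every estimator has maximal mean squared error over $\mathcal U_\delta$ at least $c\,\Omega_{\nu_0}(M^{-1/2})^2$.*

### 4.1 Preliminary Fit

Put $\varepsilon_M=M^{-s/(2s+d)}\log M$ and $M_1=\lfloor M/2\rfloor$. Choose deterministic finite sets $\mathcal N_M$ of uniformly bounded measurable functions $Q\to\mathbb R^m$ such that

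$$
\log|\mathcal N_M|=o(M\varepsilon_M^2),\qquad\sup_{\mu\in\mathcal U}\min_{y\in\mathcal N_M}\|y-y_\mu\|_\infty=o(\varepsilon_M). \tag{14}
$$

Such sets exist. A ball of $C^s$ functions on a cube in $\mathbb R^d$ has a uniform $h$-net of logarithmic cardinality at most $Ch^{-d/s}$ [18, Theorem 2.7.1]. By (6), we have $\|y_\mu-y_\nu\|_\infty\le C\sup_{\pi(K)}|\mu-\nu|$. Taking $h=M^{-s/(2s+d)}$ gives (14). Numerical trajectories of networks with quantized weights may also be used, provided they satisfy these conditions.

Let $\tilde y\in\mathcal N_M$ minimize the mean squared loss on the first $M_1$ observations, up to a deterministic tolerance $o(\varepsilon_M^2)$.

**Lemma 7.** *For all large $M$, we have $\sup_{\nu\in\mathcal U}\mathbb P_\nu(\|\tilde y-y_\nu\|>\varepsilon_M)\le1/M$.*

*Proof.* For $y\in\mathcal N_M$, put $\Delta=y-y_\nu$ and

$$
S_y=\frac1{4\sigma^2}\sum_{i\le M_1}\big(|\Delta(P_i)|^2-2\xi_i\cdot\Delta(P_i)\big).
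$$

This is the rescaled loss of $y$ minus that of $y_\nu$. Integrating out the Gaussian errors and using the boundedness of $\Delta$ gives

$$
\mathbb Ee^{-S_y}=\big(\mathbb Ee^{-|\Delta(P_1)|^2/(8\sigma^2)}\big)^{M_1}\le e^{-cM\|\Delta\|^2},\qquad\mathbb Ee^{S_y}\le e^{CM\|\Delta\|_\infty^2}.
$$

Let $y^*\in\mathcal N_M$ be closest to $y_\nu$ in the uniform norm. Apply Markov's inequality, a union bound and (14). Outside an event of probability $e^{-c'M\varepsilon_M^2}$, we have $S_{y^*}\le cM\varepsilon_M^2/4$, and $S_y\ge cM\varepsilon_M^2/2$ whenever $\|y-y_\nu\|>\varepsilon_M$. Since $S_{\tilde y}\le S_{y^*}+o(M\varepsilon_M^2)$, the claim follows. ∎

### 4.2 Linearization Error

**Lemma 8.** *Under the hypotheses of Proposition 2, let $\nu\in\mathcal U_\delta$ and $\Omega=\Omega_\nu(M^{-1/2})$. For all large $M$, uniformly in $\nu$, there is $\phi\in L^2(Q;\mathbb R^m)$ with $\|\phi\|\le C\sqrt M\,\Omega$ such that*

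$$
|\mu(z_0)-\nu(z_0)-\langle\phi,y_\mu-y_\nu\rangle|\le C\Omega
$$

*for every $\mu\in\mathcal U$ with $\|y_\mu-y_\nu\|\le2\varepsilon_M$.*

*Proof. Step 1: Construction of the weight.* The functional $w\mapsto w(z_0)$ has norm $\Omega$ with respect to $\max\{\|w\|_s,\sqrt MN_\nu(w)\}$. Embed $w$ as $(w,\sqrt M\,V^r(w\circ z_\nu))$ in the product of the bounded $C^s$ functions with $L^2(Q)$. The Hahn–Banach theorem gives a linear functional $\Lambda$ and $g_0\in\mathcal G$ with

$$
w(z_0)=\Lambda(w)+\langle g_0,w\circ z_\nu\rangle,\qquad|\Lambda(w)|\le\Omega\|w\|_s,\qquad\|g_0\|_{\mathcal G}\le\sqrt M\,\Omega .
$$

By the rank hypothesis, $z_\nu$ has a right inverse with uniformly bounded derivative on a fixed ball $\mathcal B$ centered at $z_0$. Choose a smooth $\chi$ supported in the concentric ball of half the radius, with $\chi(z_0)=1$. Apply the identity to $\chi w$ and put $g=(\chi\circ z_\nu)g_0$. Then

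$$
|w(z_0)-\langle g,w\circ z_\nu\rangle|\le C\Omega\|w\|_s,\qquad\|g\|_{\mathcal G}\le C\sqrt M\,\Omega. \tag{15}
$$

Let $\mathcal K=V^r\mathcal T$, where $\mathcal T$ has the coefficients obtained from (6) with $\mu=\nu$. By (4) and Lemma 1, $|\langle g,e\rangle|\le C\|g\|_{\mathcal G}\|\mathcal Ke\|$ for all $e\in L^2(Q)$. The Riesz representation theorem therefore gives $\phi$ with

$$
\langle\phi,\mathcal Ke\rangle=\langle g,e\rangle\quad\text{for all }e,\qquad\|\phi\|\le C\sqrt M\,\Omega. \tag{16}
$$

*Step 2: The nonlinear remainder.* Put $w=\mu-\nu$ and $e=w\circ z_\mu$. The trajectory $x_\mu$ solves $\dot x=f(x,\nu(\pi(x))+e)$, and $x_\nu$ solves the same equation with $e=0$. Lemma 3, with the roles of $\mu$ and $\nu$ exchanged, bounds both $e$ and $x_\mu-x_\nu$ uniformly by $C\varepsilon_M^{s/(s+r_1)}$.

Expand $f(x,\nu(\pi(x))+e)$ and $\mathcal O_r(x,\nu(\pi(x))+e)$ to first order at $(x_\nu,0)$. The remainders are quadratic, so Gronwall's inequality gives

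$$
\|y_\mu-y_\nu-\mathcal Ke\|_\infty\le C\varepsilon_M^{2s/(s+r_1)}. \tag{17}
$$

Lemma 3 and the right inverse of $z_\nu$ also give $\sup_{\mathcal B}|\nabla w|\le C\varepsilon_M^{(s-1)/(s+r_1)}$. On the support of $g$, both $z_\nu$ and $z_\mu$ lie in $\mathcal B$ when $M$ is large. Hence

$$
|e-w\circ z_\nu|\le C\varepsilon_M^{(2s-1)/(s+r_1)}\quad\text{on }\operatorname{supp}g. \tag{18}
$$

Combining (15)–(18) bounds the error in the lemma by

$$
C\Omega\big(1+\sqrt M\,\varepsilon_M^{(2s-1)/(s+r_1)}\big).
$$

The second term in the parentheses tends to zero if $2s(2s-1)>(2s+d)(s+r_1)$. This is equivalent to $s(2s-2-2r_1-d)>dr_1$, which holds because $s\ge r_1+d+1$. ∎

### 4.3 The Estimator and the Upper Bound

Let $\mathcal C=\{\mu\in\mathcal U:\|y_\mu-\tilde y\|\le\varepsilon_M\}$. For $b\in\mathbb R$ and $\phi\in L^2(Q;\mathbb R^m)$, define

$$
\mathcal R(b,\phi)=\sup_{\mu\in\mathcal C}|\mu(z_0)-b-\langle\phi,y_\mu\rangle|+M^{-1/2}\|\phi\|,
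$$

with the empty supremum equal to zero. Choose $(\hat b,\hat\phi)$ with value within $M^{-1/2}$ of the infimum. Since $\tilde y$ takes finitely many values, this choice is measurable. Let $\hat\nu_M(z_0)$ be the projection onto $[u_-,u_+]$ of

$$
\hat b+\frac1{M-M_1}\sum_{i>M_1}\hat\phi(P_i)\cdot Y_i. \tag{19}
$$

This definition involves neither $\nu_0$ nor the type of $z_0$.

Condition on the first $M_1$ observations and suppose that $\nu\in\mathcal C$. Every $\mu\in\mathcal C$ then satisfies $\|y_\mu-y_\nu\|\le2\varepsilon_M$. Taking $\phi$ from Lemma 8 and $b=\nu(z_0)-\langle\phi,y_\nu\rangle$ shows that

$$
\mathcal R(\hat b,\hat\phi)\le C\Omega+M^{-1/2}.
$$

The bias of (19) is at most $\mathcal R(\hat b,\hat\phi)$. Since $y_\nu$ is bounded, its variance is at most $C\|\hat\phi\|^2/M\le C\mathcal R(\hat b,\hat\phi)^2$. Projection does not increase the error.

By Lemma 7, the event $\nu\notin\mathcal C$ contributes at most $(u_+-u_-)^2/M$ to the risk. Finally, the constant function $w=M^{-1/2}$ in (3) shows that $\Omega\ge M^{-1/2}$. The mean squared error is therefore at most $C\Omega^2$.

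### 4.4 The Lower Bound

Choose $w$ with $\|w\|_s\le1$, $N_{\nu_0}(w)\le M^{-1/2}$ and $w(z_0)\ge\frac12\Omega_{\nu_0}(M^{-1/2})$. For a small fixed $c>0$, the function $\mu=\nu_0+cw$ is admissible. Lemma 2 gives $\|y_\mu-y_{\nu_0}\|\le CM^{-1/2}$, so $\mu\in\mathcal U_\delta$ for large $M$. The Kullback–Leibler divergence between the two laws of the data is

$$
\mathrm{KL}=\frac M{2\sigma^2}\|y_\mu-y_{\nu_0}\|^2\le C .
$$

Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ [19, Theorem 2.2]. Hence, under one of the two laws, any estimator errs by at least $c\,w(z_0)/2$ with probability bounded away from zero. This proves Proposition 2 and Theorem 2. ∎

## 5. Example: Learning a Prevalence-Dependent Transmission Rate in the SIR Model

Behavioral responses make transmission depend on current prevalence. We apply the results to such a law when infections are reported with delay.

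### 5.1 Model Setup

On $[0,T]$, consider

$$
\dot S=-\beta(I)SI,\qquad\dot I=\beta(I)SI-\gamma I,
$$

with known $\gamma>0$ and unknown $\beta\in\mathcal U$, where $u_-\ge0$. The initial state $(S_0,I_0)$ ranges over a nondegenerate rectangle $[S_-,S_+]\times[I_-,I_+]$ with $S_-,I_->0$ and $S_++I_+\le1$. Reports pass through $r-1\ge0$ delay stages with a known rate $\varrho>0$:

$$
J_0=I,\qquad\dot J_j=\varrho(J_{j-1}-J_j),\qquad J_j(0)=0\qquad(1\le j<r).
$$

Only $y=J_{r-1}$ is observed. Here $z=I$, $d=1$ and $q=2$.

All compartments remain in $[0,1]$, with $S\ge S_-e^{-u_+T}$ and $I\ge I_-e^{-\gamma T}$. The transmission rate first appears in the $r$th derivative of $y$, with coefficient $\varrho^{r-1}SI$. Assumptions 1.1 and 1.2 therefore hold.

### 5.2 Recovery Rates

**Corollary 1.** *Let $s\ge r+5$, and let $\beta_0$ be strictly admissible. Suppose that under $\beta_0$ every epidemic in the family has $\dot I(0)>0$ and $\dot I(T)<0$. Then the peak heights fill an interval $[\bar I_-,\bar I_+]$ of positive length. If $I_+<\bar I_-$, the local minimax root mean squared error for $\beta(z_0)$ under (2) has the following exact order.*

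| Prevalence $z_0$ | Type | Error |
|---|---|---|
| $I_-<z_0<I_+$ | launch | $M^{-s/(2s+3)}$ |
| $I_+<z_0<\bar I_-$ | transit | $M^{-s/(2s+2r+1)}$ |
| $\bar I_-<z_0<\bar I_+$ | turning | $M^{-s/(2s+2)}$ |

*Proof.* At a zero of $\dot I$ we have $\beta_0(I)S=\gamma$, and hence $\ddot I=-\gamma\beta_0(I)I^2<0$. Thus $\dot I$ has exactly one zero on each trajectory, and it lies in $(0,T)$.

Both $(\dot S,\dot I)$ and $\partial_{S_0}(S,I)$ solve the variational equation of the planar system. Their Wronskian

$$
\dot S\,\partial_{S_0}I-\dot I\,\partial_{S_0}S
$$

equals $-\dot I(0)<0$ initially and never vanishes. At the peak, where $\dot S<0$, this gives $\partial_{S_0}I>0$.

Consequently $I$ has no critical point on $Q$. At each peak, the Jacobian of $(I,\dot I)$ with respect to $(t,S_0)$ equals $-\ddot I\,\partial_{S_0}I\neq0$. On the initial face, $I=I_0$ is a coordinate and $\dot I\ne0$. Every level in $(I_-,\bar I_+)$ is attained in the interior of $Q$ by connectedness, so every such level is regular.

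The peak height is a continuous function of $(S_0,I_0)$ and is strictly increasing in $S_0$. Its range is therefore an interval of positive length, and each interior value is attained at an interior initial state. These values are turning points by Proposition 1(2).

Below $\bar I_-$, the velocity $\dot I$ has no zero on $\mathcal F$. The levels in $(I_-,I_+)$ are thus launch points, and those in $(I_+,\bar I_-)$ are transit points. Theorem 2 gives the table. ∎

Every epidemic in the family passes through the levels in the second row, while only some reach a given level in the third. The third row nevertheless has the fastest rate. For fixed $s$ in the stated range, each additional reporting stage worsens the exponent in the second row and leaves the other two unchanged.

## 6. Conclusion and Discussion

We have obtained sharp pointwise stability exponents and local minimax rates for a smooth scalar term in a partially observed mechanistic system of uniform relative degree. At turning, launch and transit points, recovery costs $1/2$, $1$ and $r$ derivatives, respectively. One estimator attains these rates without knowing which case applies.

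The results bear on experimental design. Measuring a variable closer to the unknown term lowers $r$ and improves the exponent at transit points. Choosing initial states so that trajectories turn at the values of interest gives a better exponent still, with the same measured output.

Several questions remain open. We have not treated unknown initial states, several unknown terms, or a small number of densely sampled trajectories in place of a smooth family. The smoothness thresholds come from the proofs and are not claimed to be optimal. It would also be useful to attain the three rates by a training algorithm with a proved running time.
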